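# ε-STRONG EFFICIENCY, ε-SUPER EFFICIENCY AND THE ITERATED SCHUR PROPERTY IN ORDERED LINEAR SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y$ be a real linear space ordered by a convex cone $C$ with a base. Assume that its order bound topology has an $\omega^\omega$-base, and that either this topology is generated by countably many bounded sets, or both $C$ and its dual cone are generating. These assumptions cover all spaces of countable dimension and all increasing countable unions of ideals that are Fréchet lattices. We prove that ε-strong and ε-super efficiency coincide on all sets if and only if $Y$ is metrizable modulo $C$ or $C$ has a Schur property for iterated limits. Otherwise they already differ on a closed convex cone. For compactly supported $L^p$ functions, they coincide exactly when $p=1$. We also characterize the barrelled (DF)-spaces in which Krein's theorem on normal cones holds for all closed cones with a base.

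**Key words:** *ε-strong efficiency, ε-super efficiency, order bound topology, Schur property, normal cone*

**Mathematics Subject Classification:** *90C29, 90C48, 46A40*

## 1 Introduction

Borwein and Zhuang [2] introduced super efficiency in normed spaces to express that the trade-offs at a solution are bounded. Outside normed spaces this idea has two versions. Super efficiency in a locally convex space [13] bounds the trade-offs in every continuous seminorm. The strong efficiency of Cheng and Fu [4] bounds them for one linear functional at a time, and is therefore accessible to linear scalarization. Both notions have been carried to spaces without a topology. Zhou and Yang [14] studied ε-super efficiency there, and Zhou, Yang and Chen [15] defined ε-strong efficiency by means of the order bounded functionals.

This raises the question of when strong efficiency is a different notion at all. In a metrizable space the two notions agree by the uniform boundedness principle. They also agree when the base of the cone is bounded. In particular, the comparison of Mohammadi and Soleimani-damaneh [9, Theorem 4.10] in linear spaces assumes a bounded base, together with convexity. The sufficient scalarization condition in [15, Theorem 4.7] requires an order bounded base, and so it only produces ε-super efficient points (Remark 3.6). We know of no earlier necessary and sufficient condition for the two notions to agree.

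We give such a condition in Theorem 4.4. It applies to the order bound topology, which is the setting of [15], and to barrelled topologies. The topology must have an $\omega^\omega$-base and satisfy one of the assumptions (I), (II) of Section 4. The notions then agree exactly when the space is metrizable modulo the cone, or weak convergence to zero in the cone implies convergence along all iterated sequential limits. Ordinary sequences do not suffice, even in classical function spaces.

Several ingredients have antecedents. The sets $D(r)$ used below come from the theory of $\omega^\omega$-bases, also called $\mathfrak G$-bases [3, 5]. Schur's theorem in $\ell^1$ along filters, including the filter of double limits, was studied by Avilés, Cascales, Kadets and Leonov [1]. A linear analogue of our question is the difference between weakly acyclic and acyclic inductive limits (see [12]). The main new step is the construction in Section 4.

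Section 2 fixes the notation and rewrites both notions as inequalities. Section 3 proves that the condition is sufficient, and Section 4 that it is necessary. Section 5 treats concrete spaces and Krein's theorem.

## 2 Preliminaries

Let $C$ be a convex cone in a real linear space $Y$, and let $\tau$ be a locally convex topology on $Y$, not necessarily Hausdorff. We write $Y'$ for the dual, and $A^+:=\{f\in Y'\mid f\ge0\text{ on }A\}$. A *neighborhood* is a closed absolutely convex neighborhood $U$ of $0$, and $U^\circ$ is its polar. A *base* of $C$ is a convex set $B$ with $C=\operatorname{cone}(B)$ and $0\notin\operatorname{cl}B$. For such a base we fix $f_0\in Y'$ with $f_0\ge1$ on $B$.

The *order bound topology* $\tau_b$ [10] is generated by all seminorms that are bounded on every order interval $[a,b]=(a+C)\cap(b-C)$. It depends only on $Y$ and $C$. Its dual is the space $Y^{bd}$ of order bounded linear functionals.

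**Definition 2.1** (cf. [2, 4, 13, 15])**.** Let $B$ be a base of $C$, $\epsilon\in C$, $\bar y\in K\subseteq Y$ and $S:=\operatorname{cone}(K+\epsilon-\bar y)$.

1. The point $\bar y$ is *ε-strongly efficient*, written $\bar y\in\epsilon\text{-GE}(K,B)$, iff for each $f\in Y'$ there are neighborhoods $U,V$ such that $f$ is bounded on $\operatorname{cl}S\cap(U-\operatorname{cone}(V+B))$.
2. It is *ε-super efficient*, written $\bar y\in\epsilon\text{-SE}(K,C)$, iff for each neighborhood $V$ there is a neighborhood $U$ with $\operatorname{cl}S\cap(U-C)\subseteq V$.

In [15], $f$ ranges over $Y^{bd}$, the closure is the vector closure $\operatorname{vcl}S$, and arbitrary balanced absorbent convex sets replace neighborhoods, also in the definition of a base.

**Lemma 2.2.** *In the notation of Definition 2.1:*

1. *$\bar y\in\epsilon\text{-GE}(K,B)$ iff for each $f\in Y'$ there is a continuous seminorm $p$ such that*
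$$|f(z)|\le p(z+c),\qquad\forall z\in S,\ \forall c\in C.\tag{2.1}$$
*This holds in particular if $Y'=S^+-C^+$.*
2. *$\bar y\in\epsilon\text{-SE}(K,C)$ iff for each continuous seminorm $q$ there is a continuous seminorm $p$ such that*
$$q(z)\le p(z+c),\qquad\forall z\in S,\ \forall c\in C.\tag{2.2}$$
*Hence $\epsilon\text{-SE}(K,C)\subseteq\epsilon\text{-GE}(K,B)$.*
3. *The bases and the ε-strongly efficient points of [15] are those for $\tau=\tau_b$.*

*Proof.* If a seminorm is at most $M$ on $S\cap(U-C)$, then by homogeneity its value at $z\in S$ is at most $Mp_U(z+c)$ for all $c\in C$, where $p_U$ is the gauge of $U$. This gives the necessity of (2.1) and (2.2). Both inequalities extend to $z\in\operatorname{cl}S$, so (2) follows.

For sufficiency in (1), take $p\ge|f_0|$ satisfying (2.1) for both $f$ and $f_0$. Put $U=\{p\le1\}$ and $V=\frac14U$. Let $z=u-\lambda(v+b)\in\operatorname{cl}S$, with $u\in U$, $v\in V$, $b\in B$ and $\lambda\ge0$. Then $p(z+\lambda b)\le1+\lambda/4$, and
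$$\lambda\le f_0(z+\lambda b)-f_0(z)\le2+\lambda/2.$$
Thus $\lambda\le4$ and $|f(z)|\le2$. Moreover, if $f=g-h$ with $g\in S^+$ and $h\in C^+$, then $-f(z)\le h(z)\le h(z+c)$. Applying this to $\pm f$ gives the last assertion of (1).

For (3), a base in the sense of [15] admits, by separation, a linear functional $f_0\ge1$ on it. This functional is positive, hence $\tau_b$-continuous, so the bases agree. Since $\operatorname{vcl}S\subseteq\operatorname{cl}S$, Definition 2.1(1) for $\tau_b$ implies the definition in [15].

Conversely, the latter gives (2.1) with some seminorm $p$. The function $d(y)=\inf_{c\in C}p(y+c)$ is sublinear and increasing. Therefore $\tilde p(y)=\max\{d(y),d(-y)\}$ is a seminorm bounded on order intervals, and $|f(z)|\le d(z)\le\tilde p(z+c)$. □

For $\alpha\in\mathbb N^{\mathbb N}$, let $\alpha|k$ be its initial segment of length $k$. A finite sequence $r$ has length $|r|$, and $r^\frown n$ is $r$ followed by $n$. Inequalities between sequences are coordinatewise. An *$\omega^\omega$-base* is a base of neighborhoods $(U_\alpha)_{\alpha\in\mathbb N^{\mathbb N}}$ such that $U_\beta\subseteq U_\alpha$ whenever $\alpha\le\beta$. Metrizable spaces have such bases, and the property passes to subspaces, countable products and countable inductive limits (see [3]). Put
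$$D(r):=\bigcap\{U_\beta\mid\beta\text{ extends }r\}.$$
Taking coordinatewise maxima gives the following fact.

(Δ) If $\beta^k$ extends $\alpha|k$ for each $k$, then some $\beta\in\mathbb N^{\mathbb N}$ satisfies $\beta\ge\beta^k$ for all $k$.

**Definition 2.3.** The topology $\tau$ is *admissible* iff it has an $\omega^\omega$-base and is either $\tau_b$ or barrelled.

An admissible topology is quasibarrelled, since $\tau_b$ is bornological. Also, *every pointwise bounded subset of $C^+$ is equicontinuous*. For $\tau_b$ this follows from $h(a)\le h(y)\le h(b)$ for $h\in C^+$ and $y\in[a,b]$.

The next lemma is essentially known (cf. [3, 5]).

**Lemma 2.4.** *Let $\tau$ be admissible and $\alpha\in\mathbb N^{\mathbb N}$.*

1. *The sets $D(\alpha|k)$ increase with $k$, every bounded set is absorbed by one of them, and their union contains a neighborhood.*
2. *If $|r|=k$ and $r\ge\alpha|k$, then $D(r)\subseteq U_\alpha$.*

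*Proof.* Monotonicity and (2) follow from the definitions. If a bounded set were absorbed by no $D(\alpha|k)$, it would contain points $y_k\notin kU_{\beta^k}$ with $\beta^k$ extending $\alpha|k$. This contradicts (Δ). Hence the closure of $W=\bigcup_kD(\alpha|k)$ is a neighborhood, by quasibarrelledness.

If $y\notin2W$, choose $\beta^k$ extending $\alpha|k$ and $f_k\in U_{\beta^k}^\circ$ with $f_k(y)>2$. By (Δ), the sequence $(f_k)$ has a weak* cluster point $f\in Y'$. Then $|f|\le1$ on $W$ and $f(y)\ge2$. Thus $\operatorname{cl}W\subseteq2W$. □

A *tree* is a nonempty set of finite sequences of positive integers which is closed under initial segments and has no infinite branch. We require that each node $s$ either is a *leaf*, with no successor, or has all the successors $s^\frown n$. For numbers $a_t\ge0$ indexed by the leaves, define recursively
$$\Lambda_s(a):=a_s\ \text{ if $s$ is a leaf},\qquad\Lambda_s(a):=\limsup_{n\to\infty}\Lambda_{s^\frown n}(a)\ \text{ otherwise}.$$
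Each $\Lambda_s$ takes values in $[0,\infty]$ and is monotone, subadditive and positively homogeneous. A *tree family* is a family $(x_t)$ in $Y$ indexed by the leaves of a tree. For such a family, put
$$N_s(f):=\Lambda_s\big((|f(x_t)|)_t\big),\qquad f\in Y'.$$

**Definition 2.5.** A tree family is *weakly null* iff $N_\emptyset=0$ on $Y'$. It is *null* iff $\Lambda_\emptyset((q(x_t))_t)=0$ for every continuous seminorm $q$. A subset of $Y$ has the *iterated Schur property* iff every weakly null tree family in it is null.

Trees of height one give the usual Schur property. Trees of height two give the limits $\limsup_n\limsup_k$.

**Lemma 2.6.** *Let $Z$ be a Banach space, and let $J:Z\to Y'$ be linear and continuous for the weak\* topology. If $s$ is not a leaf and $N_s$ is finite on $J(Z)$, then there is $m\in\mathbb N$ such that*
$$N_{s^\frown n}(J\zeta)\le m\|\zeta\|,\qquad\forall n\ge m,\ \forall\zeta\in Z.$$

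*Proof.* By induction on the tree, all the functions $N_{s'}\circ J$ are Borel. The sets
$$Z_m=\{\zeta\mid N_{s^\frown n}(J\zeta)\le m\text{ for all }n\ge m\}$$
are therefore Borel. They are absolutely convex and cover $Z$, so one of them is nonmeager. By Pettis' theorem [8, Theorem 9.9], $Z_m-Z_m=2Z_m$ contains a ball about $0$. It remains to enlarge $m$. □

## 3 Sufficient Conditions

In this section $B$ is a base of $C$ and $\epsilon\in C$.

**Definition 3.1.** $Y$ is *metrizable modulo $C$* iff there is a sequence of neighborhoods $(W_n)$ such that, for each neighborhood $U$, some $W_n$ is contained in $U-C$.

**Remark 3.2.** This holds if $\tau$ is first countable. It also holds if $C$ has an interior point $e$: take $W_n=W/n$ with $W\subseteq e-C$. For $\tau_b$, the interior of $C$ equals its algebraic interior.

In a vector lattice, $\tau_b$ is generated by lattice seminorms [11, Section V.7], and Definition 3.1 is equivalent to first countability. Indeed, let $U$ be a solid neighborhood and $W_n\subseteq U-C$. Each $y\in W_n$ satisfies $y\le u$ and $-y\le u'$ for some $u,u'\in U$. Hence $|y|\le|u|+|u'|$, and $W_n\subseteq2U$.

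The first sufficient condition is a form of the uniform boundedness principle.

**Proposition 3.3.** *If $Y$ is metrizable modulo $C$, then $\epsilon\text{-GE}(K,B)=\epsilon\text{-SE}(K,C)$ for every $K\subseteq Y$.*

*Proof.* Let $\bar y\in\epsilon\text{-GE}(K,B)$ and let $q$ be a continuous seminorm. Let $Z$ be the Banach space with unit ball $\{q\le1\}^\circ$. By (2.1), the closed absolutely convex sets
$$\{f\in Z\mid|f|\le1\text{ on }S\cap(W_n-C)\}$$
cover $Z$. One of them contains a ball about $0$. Thus $q$ is bounded on some $S\cap(W_n-C)$, which gives (2.2). □

**Theorem 3.4.** *If $\tau$ is admissible and $C$ has the iterated Schur property, then $\epsilon\text{-GE}(K,B)=\epsilon\text{-SE}(K,C)$ for every $K\subseteq Y$.*

*Proof.* Suppose that $\bar y\in\epsilon\text{-GE}(K,B)$ and that, for some $q$, no $p$ satisfies (2.2). Then
$$A:=\{z+c\mid z\in S,\ c\in C,\ q(z)=1\}$$
meets every neighborhood. Consider the finite sequences $r$ such that $D(r')\cap A=\emptyset$ for every proper initial segment $r'$ of $r$. By Lemma 2.4(1), they form a tree. At each leaf $t$ choose
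$$u_t=z_t+c_t\in D(t),\qquad z_t\in S,\quad c_t\in C,\quad q(z_t)=1.$$

Let $p$ be a continuous seminorm and $\eta>0$, and choose $U_\alpha\subseteq\{p\le\eta\}$. Lemma 2.4(2) and induction on the tree give $\Lambda_r((p(u_t))_t)\le\eta$ at every node $r$ which dominates the corresponding initial segment of $\alpha$. The root is such a node, so $(u_t)$ is null.

By (2.1), $(z_t)$ is weakly null. Hence $(c_t)=(u_t-z_t)$ is weakly null, and so it is null by assumption. Then $(z_t)$ is null, contradicting $q(z_t)=1$. □

The cone $C$ is *nuclear* [6] iff each continuous seminorm is majorized on $C$ by some $f\in Y'$. The topology is *Schwartz* iff each neighborhood $V$ contains a neighborhood $U$ such that $V^\circ$ is compact in the Banach space with unit ball $U^\circ$.

**Proposition 3.5.** *A nuclear cone has the iterated Schur property. If $\tau$ is Schwartz, then $Y$ has the iterated Schur property.*

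*Proof.* The first statement is immediate. For the second, let $V=\{q\le1\}$, and let $Z$ be the Banach space just described. We show by induction that, whenever $N_s$ is finite on $Z$,
$$\Lambda_s((q(x_t))_t)\le\sup_{f\in V^\circ}N_s(f).\tag{3.1}$$
At a leaf this is the bipolar theorem. At any other node, Lemma 2.6 shows that the functions $N_{s^\frown n}$, $n\ge m$, are finite and $m$-Lipschitz on $Z$. For a finite $\eta$-net $F\subseteq V^\circ$, the induction hypothesis gives
$$\Lambda_{s^\frown n}((q(x_t))_t)\le\max_{f\in F}N_{s^\frown n}(f)+m\eta,\qquad\forall n\ge m.$$
Letting $n\to\infty$ and then $\eta\to0$ proves (3.1). Now apply (3.1) at the root of a weakly null family. □

**Remark 3.6.** A cone with a bounded base is nuclear, because $q\le(\sup_Bq)f_0$ on $C$. For nuclear cones, Theorem 3.4 needs no admissibility: if $q\le f$ on $C$, then
$$q(z)\le q(z+c)+|f(z+c)|+|f(z)|,$$
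so (2.1) implies (2.2). This applies to $\tau_b$ when the base is order bounded, as in [15, Theorems 3.14 and 4.7].

## 4 The Characterization

We consider the following two assumptions.

**(I)** There is a sequence of bounded sets $(A_n)$ such that every closed absolutely convex set which absorbs each $A_n$ is a neighborhood.

**(II)** $Y=C-C$ and $Y'=C^+-C^+$.

Under (I), the closed absolutely convex hulls $U_\alpha$ of $\bigcup_n\alpha_n^{-1}A_n$ form an $\omega^\omega$-base, and we use this base. Every $D(r)$ is then bounded. Indeed, given a neighborhood $U$, choose $\beta$ extending $r$ with $\beta_n^{-1}A_n\subseteq U$ for $n>|r|$. Then $U$ absorbs $U_\beta\supseteq D(r)$.

Up to and including Proposition 4.3, we assume that **$\tau$ is admissible, (I) or (II) holds, and $Y$ is not metrizable modulo $C$**. No base of $C$ is needed there, and $C=\{0\}$ is allowed. Fix one of the two cases, and put
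$$\Gamma:=Y',\quad E(r):=D(r)\quad\text{in case (I)};\qquad\Gamma:=C^+,\quad E(r):=D(r)\cap C\quad\text{in case (II)}.$$
Write
$$\|f\|_r:=\sup_{E(r)}|f|\in[0,\infty],\qquad H(r):=C^+\cap\bigcup\{U_\beta^\circ\mid\beta\text{ extends }r\},$$
and let $1^k$ be the sequence of $k$ ones. The definitions and (Δ) give:

- **(H1)** $H(r)$ is convex and contains $0$. Moreover, $H(\emptyset)=C^+$ and $H(r)=\bigcup_nH(r^\frown n)$.
- **(H2)** If $|r|\le k$, then $H(1^k)\subseteq H(r)$. Each $h\in H(r)$ satisfies $|h|\le1$ on $D(r)$.
- **(H3)** If $g_j\in H(\alpha|j)$ for all $j$, then $\sum_j2^{-j}g_j$ converges pointwise to an element of $C^+$.

**Lemma 4.1.** *The $\omega^\omega$-base can be chosen so that no $H(1^k)$ is pointwise bounded. In case (I), the sets $D(r)$ remain bounded.*

*Proof.* Suppose that for each $\alpha$ some $H(\alpha|k)$ is pointwise bounded. It is then equicontinuous, so its polar $W_{\alpha|k}$ is a neighborhood. Since $C^+\cap U_\alpha^\circ\subseteq H(\alpha|k)$, separation gives
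$$W_{\alpha|k}\subseteq\operatorname{cl}(U_\alpha-C)\subseteq2U_\alpha-C.$$
There are only countably many finite sequences, so $Y$ would be metrizable modulo $C$.

Hence, for some $\alpha^0$, no $H(\alpha^0|k)$ is pointwise bounded. Replace $U_\alpha$ by $U_{\alpha+\alpha^0}$. The new $H(1^k)$ contains the old $H(\alpha^0|k)$. For $|r|=k$, the new $D(r)$ is the old $D(r+\alpha^0|k)$. □

We fix such a base. A tree family is called *labelled* if each node $s$ carries a finite sequence $\rho(s)$, and each node which is not a leaf is of one of two kinds.

- At a *selecting node*, $\rho(s^\frown n)=\rho(s)^\frown n$ and $N_{s^\frown n}=N_s$ for all $n$.
- At a *limit node*, $\rho(s^\frown n)=\rho(s)$ for all $n$, and there is $M_s>0$ such that
$$N_{s^\frown n}(f)\le M_s\|f\|_{\rho(s)},\qquad\forall n\in\mathbb N,\ \forall f\in\Gamma.\tag{4.1}$$

**Lemma 4.2.** *Suppose that $X\subseteq Y$ lacks the iterated Schur property. Then there are a continuous seminorm $q$ and a weakly null labelled family $(x_t)$ in $X$ such that $q(x_t)\ge1$ for all $t$, and the root is a selecting node with empty label.*

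*Proof.* Take a weakly null family in $X$ and a continuous seminorm $q$ with $\Lambda_\emptyset((q(x_t))_t)>1$. Starting from the root, keep only those successors at which this iterated limit exceeds $1$. Each retained node which is not a leaf has infinitely many such successors, and we renumber them. The resulting family is weakly null, and $q(x_t)>1$ at all its leaves.

*Claim.* Let $s$ be a node and $r$ a finite sequence. Suppose that $N_s(f)<\infty$ whenever $f\in\Gamma$ and $\|f\|_r<\infty$. Then there is a labelled family with values among the $x_t$, whose root has label $r$ and whose function $N_\emptyset$ is the present $N_s$.

We use induction on the tree. For a leaf, take a single node. Otherwise, call an extension $r'$ of $r$, possibly $r$ itself, *final* if there is $m\in\mathbb N$ such that
$$N_{s^\frown n}(f)\le m\|f\|_{r'},\qquad\forall n\ge m,\ \forall f\in\Gamma.$$
Suppose that some $\alpha$ extending $r$ has no final initial segment. Then, for each $k>|r|$, there are $n_k\ge k$ and $f_k\in\Gamma$ with
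$$\|f_k\|_{\alpha|k}\le1,\qquad N_{s^\frown n_k}(f_k)>k.\tag{4.2}$$
By Lemma 2.4(1), in case (I) the sequence $(f_k)$ is uniformly bounded on bounded sets. In case (II) it lies in $C^+$ and is pointwise bounded on $C$, hence on $Y$. In both cases it is equicontinuous.

Thus $J\lambda=\sum_k\lambda_kf_k$ defines a weak* continuous linear map $J:\ell^1\to Y'$. For $\lambda\ge0$ we have $J\lambda\in\Gamma$ and $\|J\lambda\|_r\le\|\lambda\|_1$. Hence $N_s$ is finite on $J(\ell^1)$, and Lemma 2.6 contradicts (4.2).

Consequently, extending $r$ one entry at a time, and stopping at the first final sequence, produces a tree. Label its nodes by these extensions, and declare the non-final ones selecting. Make each final $r'$ a limit node by attaching to it the labelled families given by induction for the pairs $(s^\frown n,r')$, $n\ge m$. The function $N$ at each of these limit nodes is $N_s$, so the same holds at the selecting nodes. This proves the claim.

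Since $N_\emptyset=0$, the claim applies to the root with every label $(n)$. Attach the resulting families to a new root with empty label. □

The next proposition constructs points that cluster at zero but still dominate the $x_t$ for a cofinal set of positive functionals.

**Proposition 4.3.** *Let $(x_t)$ be as in Lemma 4.2. There are vectors $\delta_s\in Y$, indexed by the nodes, and $w_{r,n}\in E(r)\cap C$, with $w_{r,n}=0$ in case (I), such that the points defined by*
$$u_\emptyset=0,\qquad u_{s^\frown n}=u_s+\frac{\delta_s}{n},\qquad u_{t,n}=u_t+\frac{\delta_t}{n}+w_{\rho(t),n}\quad(t\text{ a leaf})$$
*have the following properties.*

1. *Every neighborhood contains some $u_{t,n}$.*
2. *For any $f\in\Gamma$, $h_0\in C^+$ and numbers $a_s>0$, there is $h\in h_0+C^+$ such that $h(\delta_s)\ge a_s$ for all nodes $s$, and*
$$2|f(x_t)|+2|h(x_t)|\le h(u_{t,n})\quad\text{for all leaves $t$ and all }n.\tag{4.3}$$

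*Proof.* **Step 1: choice of the vectors.** For each pair $(r',r)$ such that $H(r')$ contains a functional unbounded on $E(r)$, fix one such functional $g_{r',r}$. This can happen only in case (II).

If there is no such functional for a given $r$, put $w_{r,n}=0$. Otherwise list them as $g_1,g_2,\dots$, allowing repetitions. Choose $z_{i,n}\in E(r)$ with $g_i(z_{i,n})\ge n$, and put $w_{r,n}=\sum_{i\le n}2^{-i}z_{i,n}\in E(r)$. By positivity,
$$g_{r',r}(w_{r,n})\to+\infty\qquad(n\to\infty).\tag{4.4}$$

List the nodes as $s_1,s_2,\dots$, each after its parent. Recursively, choose $k_j\ge j$ so large that:

- $k_j\ge|\rho(s_i)|$ for all $i\le j$;
- $D(1^{k_j})$ absorbs $\delta_{s_i}$ for all $i<j$, and $x_{s_i}$ for all leaves $s_i$ with $i\le j$.

By Lemma 4.1, we can then choose $\delta_{s_j}$ with
$$\sup\{g(\delta_{s_j})\mid g\in H(1^{k_j})\}=+\infty.\tag{4.5}$$

**Step 2: proof of (1).** Fix $\gamma\in\mathbb N^{\mathbb N}$ and descend from the root. At a node $s$, choose $n\ge\gamma_{|\rho(s)|+1}$ with $\delta_s/n\in2^{-|s|-1}U_\gamma$. The descent ends at a leaf $t$, where we choose $n$ in the same way. The label $\rho(t)$ dominates the corresponding initial segment of $\gamma$. So $w_{\rho(t),n}\in U_\gamma$ by Lemma 2.4(2), and $u_{t,n}\in2U_\gamma$.

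**Step 3: the requirements for (2).** In case (II), replace $h_0$ by $h_0+f$. In both cases it is then true that $\|f\|_r<\infty$ whenever $\|h\|_r<\infty$ for some $h\in h_0+C^+$. Put
$$\Phi_s(h):=2N_s(f)+2N_s(h).$$

We construct $\alpha\in\mathbb N^{\mathbb N}$ and functionals $h_j\in\operatorname{cone}H(\alpha|j)$ with $h_j-h_{j-1}\in C^+$. Once $\alpha|j$ is chosen, call $s_j$ *tame* if $\|g\|_{\rho(s_j)}<\infty$ for all $g\in H(\alpha|j)$, and *wild* otherwise. The functional $h=h_j$ will meet the following requirements at each $s\in\{s_1,\dots,s_j\}$.

- **(R1)** $h(\delta_s)>a_s$.
- **(R2)** If $s$ is a tame limit node, then $\sup_n\big[\Phi_{s^\frown n}(h)-h(u_{s^\frown n})\big]<0$.
- **(R3)** If $s$ is wild, then $h(w_{\rho(s),n})\to+\infty$.
- **(R4)** If $s$ is a wild leaf, then $\inf_nh(u_{s,n})>\Phi_s(h)$.

We need two observations. First, suppose that $s\ne\emptyset$ and that all its proper ancestors are tame and meet their requirements. Then
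$$\Phi_s(h)<h(u_s).\tag{4.6}$$
At a successor of the root, $\Phi_s=0$ and (R1) applies. The inequality passes from a selecting node to its successors by (R1). At a successor of a limit node it follows from (R2).

Second, for $g\in C^+$ let $\pi_j(g)$ be the sum, over $s\in\{s_1,\dots,s_j\}$, of the numbers $|g(\delta_s)|$, $|g(x_s)|$ if $s$ is a leaf, and $\|g\|_{\rho(s)}$ if $s$ is tame. If $h$ meets the requirements at these nodes, so does $h+g$ whenever $\pi_j(g)$ is small enough. This follows from (4.1), from $g(w_{r,n})\ge0$, and from the strictness of (R1), (R2) and (R4).

**Step 4: the recursion.** Let $h=h_{j-1}$ and $s=s_j$. By (H1), choose $\alpha_j$ with $h\in\operatorname{cone}H(\alpha|j)$. If an ancestor of $s$ is wild, then $\|h\|_{\rho(s)}=\infty$ by (R3), so $s$ is wild. Thus all ancestors of a tame node are tame.

If $s$ is wild, add to $h$ a positive multiple of $g_{\alpha|j,\rho(s)}$, with coefficient at most $2^{-j}$. The function $\pi_{j-1}$ is finite on $H(\alpha|j)$, because this set lies in $H(\alpha|i)$ for $i<j$. A small coefficient therefore preserves the earlier requirements. By (4.4), (R3) now holds at $s$.

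Next choose $R>a_s$, subject to the following conditions.

*If $s$ is a tame limit node,* then $\theta=\frac12(h(u_s)-\Phi_s(h))$ is positive by (4.6). The numbers $\Phi_{s^\frown n}(h)$ are finite by (4.1), and their upper limit is at most $\Phi_s(h)$. Take $R$ so large that
$$\Phi_{s^\frown n}(h)+\theta\le h(u_s)+R/n,\qquad\forall n.\tag{4.7}$$

*If $s$ is a wild leaf,* use (R3) to take $R$ so large that
$$\Phi_s(h)+1\le h(u_s)+R/n+h(w_{\rho(s),n}),\qquad\forall n.\tag{4.8}$$

By (H2) and the choice of $k_j$, the quantities $\pi_{j-1}(g)$, $|g(u_s)|$, $\|g\|_{\rho(s)}$ and, for a leaf, $|g(x_s)|$ are bounded for $g\in H(1^{k_j})$. So they are uniformly small on $\eta H(1^{k_j})$ when $\eta\in(0,2^{-j}]$ is small. On the other hand, (4.5) gives, for every such $\eta$, some $g\in\eta H(1^{k_j})$ with $(h+g)(\delta_s)\ge R$.

Put $h_j=h+g$. For small $\eta$, the earlier requirements and (R3) persist, while (4.7) and (4.8) yield (R2) and (R4) at $s$. Requirement (R1) holds because $R>a_s$. Finally, $h_j\in\operatorname{cone}H(\alpha|j)$ by (H1) and (H2).

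**Step 5: passage to the limit.** Stage $j$ adds at most two elements of $2^{-j}H(\alpha|j)$. By (H3), $(h_j)$ converges pointwise to some $h\in h_0+C^+$, and $h(\delta_s)\ge a_s$ for all $s$. For each leaf $t$ and all large $j$,
$$2|f(x_t)|+2|h_j(x_t)|=\Phi_t(h_j)\le h_j(u_{t,n}),\qquad\forall n.$$
This follows from (R4) if $t$ is wild, and from (4.6) and (R1) if $t$ is tame. Letting $j\to\infty$ gives (4.3). □

**Theorem 4.4.** *Let $\tau$ be the order bound topology or a barrelled topology on $Y$. Suppose that $\tau$ has an $\omega^\omega$-base and that (I) or (II) holds. Let $B$ be a base of $C$ and let $\epsilon\in C$. The following statements are equivalent.*

1. *$\epsilon\text{-GE}(K,B)=\epsilon\text{-SE}(K,C)$ for every $K\subseteq Y$.*
2. *$\epsilon\text{-GE}(K,B)=\epsilon\text{-SE}(K,C)$ for every closed convex cone $K\subseteq Y$.*
3. *$Y$ is metrizable modulo $C$, or $C$ has the iterated Schur property.*

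*Proof.* Proposition 3.3 and Theorem 3.4 give (3)⇒(1), and (1)⇒(2) is trivial.

Suppose that (3) fails. Apply Lemma 4.2 with $X=C$, and then Proposition 4.3. Let $K$ be the closed convex cone generated by $\epsilon$ and all the points $u_{t,n}-x_t$. Take $\bar y=\epsilon$, so that $S=K$.

Let $f\in\Gamma$. Choose a nonnegative multiple $h_0$ of $f_0$ with $(f+h_0)(\epsilon)\ge0$, and put $a_s=2|f(\delta_s)|+1$. Let $h$ be given by Proposition 4.3(2). Both $f$ and $h$ are nonnegative at the points $w_{r,n}$, so $f(u_{t,n})\ge-\frac12h(u_{t,n})$. By (4.3),
$$(f+h)(u_{t,n}-x_t)\ge\tfrac12h(u_{t,n})-|f(x_t)|-|h(x_t)|\ge0.$$
Also $(f+h)(\epsilon)\ge0$. Hence $f+h\in K^+$, and $\Gamma\subseteq K^+-C^+$. In both cases $Y'=\Gamma-C^+$, so $Y'=K^+-C^+$. Lemma 2.2(1) gives $\bar y\in\epsilon\text{-GE}(K,B)$.

If $\bar y$ were ε-super efficient, then (2.2), with $z=u_{t,n}-x_t$ and $c=x_t$, would give a continuous seminorm $p$ such that
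$$1\le q(x_t)\le q(u_{t,n})+p(u_{t,n})\qquad\text{for all }t,n.$$
This contradicts Proposition 4.3(1). So (2) fails. □

## 5 Applications

We first describe ordered linear spaces, in the setting of [15], to which Theorem 4.4 applies.

**Corollary 5.1.** *Suppose that $C$ has a base. The equivalences of Theorem 4.4 hold for $\tau_b$ in each of the following cases.*

1. *$Y$ has countable dimension.*
2. *There is an increasing sequence $(e_n)$ in $C$ such that each $y\in Y$ lies below some $e_n$.*
3. *$Y$ is a vector lattice and the union of an increasing sequence of ideals $F_i$, each of which is a Fréchet lattice.*

*Proof.* In case (1), let $(y_n)$ span $Y$, and let $e_n$ be a relative interior point of $C\cap\operatorname{span}\{y_1,\dots,y_n\}$. Every order interval lies in a translate of a multiple of some $[0,e_n]$. So (I) holds with $A_n=\{y_n\}\cup[0,e_n]$. In case (2), (I) holds with $A_n=[-e_n,e_n]$. Recall that (I) supplies an $\omega^\omega$-base.

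In case (3), a seminorm $p$ is bounded on order intervals iff it is continuous on each $F_i$. Indeed, every order interval is a bounded subset of some $F_i$. Conversely, if $p$ is discontinuous on $F_i$, choose $y_k\in F_i$ with $p(y_k)\ge k$ and $y=\sum_k|y_k|$ convergent. Then $p$ is unbounded on $[-y,y]$. Thus $\tau_b$ is the inductive limit topology, and it has an $\omega^\omega$-base. Assumption (II) holds by the Riesz decomposition of order bounded functionals. □

The next two examples carry the pointwise order, the topology $\tau_b$, and the base $\{y\ge0\mid\int y=1\}$. Both fall under Corollary 5.1(3).

**Example 5.2.** Let $Y=L^p_c(\mathbb R^d)$, $1\le p\le\infty$, be the space of compactly supported $L^p$ functions. *The two notions coincide on all sets iff $p=1$. They differ in the space $C_c(\mathbb R^d)$ of compactly supported continuous functions.*

None of these spaces is metrizable modulo $C$. Given neighborhoods $W_n$, choose nonzero $y_n\in W_n\cap C$ supported in disjoint cubes $Q_n$ tending to infinity. For suitable $\lambda_n>0$, the positive functional $h(y)=\sum_n\lambda_n\int_{Q_n}y$ satisfies $h(y_n)=2$. So no $W_n$ lies in $\{|h|\le1\}-C$.

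For $p=1$, split $\mathbb R^d$ into unit cubes $Q$. Every continuous seminorm is majorized by one of the form $\sum_QM_Q\int_Q|y|$, so $C$ is nuclear.

In the other spaces, take a normalized positive sequence with disjoint supports in a fixed cube. It is equivalent to the unit vector basis of $\ell^p$, $1<p<\infty$, or of $c_0$. Hence it is weakly null but not null.

**Example 5.3.** Let $1<p<\infty$ and $Y=\bigcup_{r>p}L^r[0,1]$. *Every weakly null sequence in $C$ is null, but the two notions differ.* Thus iterated limits cannot be replaced by sequences in Theorem 4.4.

The balls of $L^r$, $p<r<\infty$, are weakly compact and hence closed in $Y$. Therefore each bounded subset of $Y$ lies in one of them [7, Section 12.4]. A weakly null sequence in $C$ is thus bounded in some $L^r$ and tends to zero in $L^1$. By Hölder's inequality, it tends to zero in $L^{r'}$ for $p<r'<r$, and so in $Y$.

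If $Y$ were first countable, then, having a fundamental sequence of bounded sets, it would have a bounded neighborhood. It would then equal some $L^r$, which is false. By Remark 3.2, $Y$ is not metrizable modulo $C$.

Finally, let $x_{n,k}$ be $n^{1/p}$ times the indicator of $\{\xi\in[0,1]\mid k\xi-\lfloor k\xi\rfloor<1/n\}$. Then $\|x_{n,k}\|_p=1$. As $k\to\infty$, $x_{n,k}$ converges weakly in $L^r$, $p<r<\infty$, to the constant $n^{1/p-1}$. Hence $\lim_n\lim_kf(x_{n,k})=0$ for every $f\in Y^{bd}$, and $C$ lacks the iterated Schur property.

**Example 5.4.** With their usual topologies, $\mathcal D(\Omega)$, $\mathcal D'(\Omega)$ and $\mathcal S'(\mathbb R^d)$ are barrelled Schwartz spaces with $\omega^\omega$-bases (see [3, 7]). So is a space of countable dimension with its finest locally convex topology, which is the topology used in [9]. By Theorem 3.4 and Proposition 3.5, the two notions coincide in these spaces for every set and every cone with a base, bounded or not.

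A cone $P$ is *normal* iff for each continuous seminorm $q$ there is a continuous seminorm $p$ with $q(y)\le p(y+c)$ for all $y,c\in P$. Krein's theorem says that in a normed space $P$ is normal iff $Y'=P^+-P^+$ (see [11, Section V.3]). Our construction determines how far this extends to barrelled (DF)-spaces, that is, to barrelled spaces with a fundamental sequence of bounded sets. These include all Hausdorff countable inductive limits of Banach spaces.

**Theorem 5.5.** *For a Hausdorff barrelled (DF)-space $Y$, the following statements are equivalent.*

1. *For every convex cone $C$ with a base $B$, every $\epsilon\in C$ and every $K\subseteq Y$, we have $\epsilon\text{-GE}(K,B)=\epsilon\text{-SE}(K,C)$.*
2. *Every closed convex cone $P$ which has a base and satisfies $Y'=P^+-P^+$ is normal.*
3. *$Y$ is normable or has the iterated Schur property.*

*If every bounded sequence in $Y$ has a weakly Cauchy subsequence, they are also equivalent to:*

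4. *$Y$ is normable or all its bounded sets are precompact.*

*Proof.* The topology satisfies (I) and is admissible. Proposition 3.3 and Theorem 3.4 give (3)⇒(1). For (1)⇒(2), apply Lemma 2.2 with $K=C=P$ and $\epsilon=\bar y=0$.

Suppose that (3) fails. A metrizable (DF)-space is normable, so $Y$ is not metrizable modulo $\{0\}$. Apply Lemma 4.2 and Proposition 4.3 in case (I), with $C=\{0\}$ and $X=Y$. Let $P$ be the closed convex cone generated by all the points $u_{t,n}\pm x_t$. It is not normal, since the sums $(u_{t,n}+x_t)+(u_{t,n}-x_t)$ cluster at zero while $q(x_t)\ge1$.

For a finite combination $z=\sum_i\lambda_i(u_{t_i,n_i}\pm x_{t_i})$ with $\lambda_i\ge0$, put $\tilde z=\sum_i\lambda_iu_{t_i,n_i}$. This is a nonnegative combination of the $\delta_s$. By (4.3), every $h$ supplied by Proposition 4.3(2) satisfies
$$0\le h(\tilde z)\le2h(z).\tag{5.1}$$
Given $f\in Y'$, let $h_f$ correspond to $f$ and $a_s=2|f(\delta_s)|+1$. Then
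$$|f(z)|\le h_f(\tilde z)\le2h_f(z).\tag{5.2}$$
Hence $f=(2h_f+f)-2h_f\in P^+-P^+$.

It remains to find a base of $P$. Let $g$ and $g'$ be supplied by Proposition 4.3(2) for the zero functional, with $g(\delta_{s_j})\ge1$ and $g'(\delta_{s_j})\ge j\,h_f(\delta_{s_j})$ for all $j$. Here $g$ does not depend on $f$. With $L_m=\max_{j\le m}h_f(\delta_{s_j})$, we have $h_f(\tilde z)\le L_mg(\tilde z)+g'(\tilde z)/m$. By (5.1), (5.2) and continuity,
$$|f(y)|\le2L_mg(y)+\frac2m\,g'(y),\qquad\forall y\in P,\ \forall m\in\mathbb N.$$
So if $y\in P$ and $g(y)=0$, then $f(y)=0$ for every $f\in Y'$, and $y=0$. Thus $\{y\in P\mid g(y)=1\}$ is a base, and (2) fails.

Finally, every (DF)-space is quasinormable, and a quasinormable space whose bounded sets are precompact is Schwartz [7, Sections 10.7 and 12.4]. So (4)⇒(3) follows from Proposition 3.5. Conversely, a bounded set which is not precompact contains a sequence that is uniformly separated in some continuous seminorm. The consecutive differences of a weakly Cauchy subsequence are weakly null but not null. This gives (3)⇒(4) under the additional assumption. □

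## 6 Conclusions

For admissible topologies satisfying (I) or (II), ε-strong efficiency reduces to ε-super efficiency for exactly two reasons: metrizability modulo the cone, and the iterated Schur property of the cone. The answer depends neither on $\epsilon$ nor on the base, and it is the same for convex and for arbitrary sets. When both conditions fail, as in $L^p_c(\mathbb R^d)$ for $p>1$, the notion of [15] is strictly weaker than ε-super efficiency for the order bound topology. We have not decided whether the criterion remains necessary without (I) and (II), or what replaces it in spaces without an $\omega^\omega$-base.
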